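# Minimal filling architectures of quadratic networks with two inputs: a flag calculus, the depth-eight census for d₆ ≤ 8, and a complete list for two outputs at depth seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider polynomial neural networks with two inputs and square activation. For one output, the minimal filling architectures are known through depth 7. At depth 8 a computer search produced 111 filling architectures, of which 107 have been proved minimal, and completeness was left open. We bound neurovariety dimensions by following the subspaces spanned by successive layers. Together with the existing Jacobian certificates, which we cite, this shows that the 111 are exactly the minimal filling architectures of depth 8 with sixth hidden width at most 8. No bound on the other widths is assumed. We also prove that the list is incomplete, and that every missing entry lies above one of 17 explicit architectures. We do not decide whether these 17 are filling. For two outputs we obtain the complete list of 38 minimal filling architectures of depth 7, and finish the proof of a depth-9 counterexample to unimodality. Finally, we determine the 84 subarchitecture dimensions left open by the earlier censuses.

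## 1. Introduction

### 1.1. The objects

An *architecture* of depth $L$ is a sequence $d=(d_0,\dots,d_L)$ of positive integers. Weights $\theta=(W_1,\dots,W_L)$, with $W_k$ of size $d_k\times d_{k-1}$, define
$$p_\theta=W_L\circ\sigma\circ W_{L-1}\circ\cdots\circ\sigma\circ W_1,$$
where $\sigma$ raises each coordinate to the power $r$. Thus $p_\theta$ consists of $d_L$ forms of degree $r^{L-1}$. The Zariski closure of the set of these tuples is the *neurovariety* $V_d$.

The architecture is *filling* if $V_d$ contains every such tuple. We say that $d$ lies *above* $d'$ if $d\ge d'$ in each coordinate. For fixed $r,L,d_0,d_L$, the minimal elements among the filling architectures are the *minimal filling architectures* (MFAs). Outside Sections 2 and 3 we take $r=2$ and $d_0=2$.

### 1.2. The source and the questions it leaves open

Kileel, Trager and Bruna [3] conjectured that MFAs have unimodal widths. Dao and Rodriguez [2] disproved this, and they classify the MFAs with one output through depth 7. Our source [1] certifies the eighteen entries of that classification. It then treats the 111 architectures of depth 8 flagged by the search accompanying [2], proving all of them filling and 107 of them minimal.

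Four questions remain in [1]:

- the minimality of the other four;
- the completeness of the list, even within the range searched;
- one of the eight cases needed for a depth-9 example with two outputs;
- 12 dimensions at depth at most 7 and 72 dimensions at depth 8.

### 1.3. Results

We abbreviate $(2,3,d_2,\dots,d_7,1)$ to $d_2d_3d_4/d_5d_6d_7$, with X standing for 10. For example, 344/6X5 is $(2,3,3,4,4,6,10,5,1)$.

Let $\mathcal C$ be the set of 111 architectures in [1, Tables 3 and 4]; it is listed again in Section 4. Let $\mathcal N$ consist of the following seventeen:

> 344/697, 344/6X5, 344/794, 345/695, 345/6X4, 345/793, 346/694, 347/596, 355/694, 356/596, 444/696, 444/7X3, 444/893, 445/694, 454/695, 454/793, 455/596.

The theorems below use the certificates from [1] that are stated in Section 2.

**Theorem 1.1 (Theorem A).** *Let $r=2$, $d_0=2$, $L=8$ and $d_8=1$.*

1. *Every filling architecture lies above a member of $\mathcal C\cup\mathcal N$.*
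2. *An architecture with $d_6\le8$ or $d_7\le2$ is filling if and only if it lies above a member of $\mathcal C$.*
3. *The MFAs with $d_6\le 8$ are exactly the 111 members of $\mathcal C$. Twenty of them are not unimodal.*
4. *A member of $\mathcal N$ is an MFA as soon as it is filling. If all seventeen are filling, there are exactly 128 MFAs.*

**Theorem 1.2 (Theorem B).** *In the same setting, $(2,3,3,4,4,10,35,5,1)$ is filling and lies above no member of $\mathcal C$. Hence $\mathcal C$ is incomplete, and there are at least 112 MFAs of depth 8.*

**Theorem 1.3 (Theorem C).** *Let $r=2$ and $d_0=d_L=2$.*

1. *There are exactly 38 MFAs of depth 7. They are obtained by deleting the final 1 from the members of $\mathcal C$ with $d_7=2$, and all are unimodal.*
2. *The non-unimodal architecture $(2,3,4,4,10,17,11,12,4,2)$ is an MFA.*

A *maximal subarchitecture* is obtained by lowering one hidden width by one.

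**Theorem 1.4 (Theorem D).** *Let $r=2$. Let $s$ be one of the 83 maximal subarchitectures of the eighteen MFAs in [1, Table 1], or one of the 605 maximal subarchitectures of the members of $\mathcal C$. Then $\dim V_s$ equals the Jacobian rank certified in [1]. The 84 values left open there are those of Tables 2 and 3.*

### 1.4. What is not claimed

We fall short of the full classification at depth 8 with one output. We expect the seventeen members of $\mathcal N$ to be filling, but we prove this for none of them. Theorem 1.2 gives a further MFA without identifying it. Theorem 1.1 settles the non-filling half of the expected classification, which concerns infinitely many architectures. One full-rank Jacobian for each member of $\mathcal N$ would complete it.

### 1.5. Related work

The earlier minimality proofs rest on the recursive dimension bound of [3]. The source adds Grassmannian counts at the last layer and at an interior layer [1, (D4), (D6)], and related constructions appear in [4]. Our calculus extends these counts in two ways. They can be nested inside one another, and they apply before the activation as well as after it.

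The other ingredients have their own history. Hilbert functions of the algebra generated by a layer are used in [3] to study asymptotic bottlenecks. The two exceptional systems of quadrics in rule (F5) are known [5]. The Pfaffian argument for the first goes back to Toeplitz, Strassen and Ottaviani; see [6, Section 5]. The tangent-space argument for sums of squares in Section 4.4 is the standard one used in [7]. The depth-9 architecture was found, and stated to be minimal, in [2].

## 2. Preliminaries

The dimension of $V_d$ is the generic rank of the Jacobian of $\theta\mapsto p_\theta$. It is therefore the same over $\mathbb R$ and $\mathbb C$, and we work over $\mathbb C$. Increasing a hidden width can only enlarge $V_d$, since the new weights may be zero.

**Cited certificates.** We use three results of [1], all at $r=2$.

- **(C1)** Every member of $\mathcal C$ is filling [1, Proposition 3.4].
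- **(C2)** The architecture in Theorem 1.3(2) is filling. Its maximal subarchitectures, except possibly the one lowering $d_2$, are not filling [1, Theorem 1.3].
- **(C3)** For each $s$ in Theorem 1.4 there is a certified rank $\rho(s)$ with $\rho(s)\le\dim V_s\le R(s)$, where $R$ is the recursive bound recalled in Section 6. At depth at most 7, $\rho=R$ except for the twelve architectures of Table 2, whose ranks are the last column of that table. At depth 8, the nonzero values of $R-\rho$ are $1,\dots,8$, occurring $24,8,20,11,4,3,1,1$ times [1, Theorems 1.4 and 1.8, Table 2].

**The spaces of a network.** Let $S_e$ be the space of forms of degree $e$ in $d_0$ variables. For a subspace $Z\subseteq S_e$, let $Z^t$ be the span of all products of $t$ elements of $Z$.

Put $U_0=S_1$. Let $P_k$ be the span of the $d_k$ forms produced by $W_k$, and let $U_k$ be the span of the $r$-th powers of those $d_k$ forms. These spaces depend on $\theta$, and
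$$P_k\subseteq U_{k-1},\qquad U_k\subseteq P_k^{\,r}.$$
So each space in the sequence $U_0,P_1,U_1,\dots,P_L$ lies in a power of each earlier one.

## 3. The flag calculus and its soundness

### 3.1. Covers

By a *family* we mean a constructible subset of the disjoint union of the Grassmannians of a vector space. Let $Z\subseteq S_e$ be one of the spaces $P_k,U_k$. We write
$$Z\prec[n;x]$$
if there is a family $\mathcal X$ of subspaces of $S_e$ with three properties:

- $\dim\mathcal X\le x$;
- each member has dimension at most $n$;
- for every $\theta$, some member contains $Z(\theta)$.

A linear map $\varphi:\mathbb C^n\to S_e$ induces a map $\mathrm{Sym}^t\mathbb C^n\to S_{et}$, also written $\varphi$.

**Lemma 3.1.** *Let $Z\prec[n;x]$, and let $Z'\subseteq S_{et}$ also be a space of the network. Let $\mathcal Y$ be a $\mathrm{GL}_n$-stable family of subspaces of $\mathrm{Sym}^t\mathbb C^n$, each of dimension at most $m$. Suppose that whenever $Z(\theta)\subseteq\varphi(\mathbb C^n)$, some $Y\in\mathcal Y$ satisfies $Z'(\theta)\subseteq\varphi(Y)$. Then $Z'\prec[m;x+\dim\mathcal Y]$.*

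*Proof.* Consider the pairs $(X,\varphi(Y))$, where $X\in\mathcal X$, $Y\in\mathcal Y$ and $\varphi$ maps $\mathbb C^n$ onto $X$. They form a constructible set by Chevalley's theorem. Two surjections onto $X$ differ by an element of $\mathrm{GL}_n$. Hence the fibre over $X$ is obtained from a single $\varphi$ and has dimension at most $\dim\mathcal Y$. The second components form the required family. □

### 3.2. The rules

**Proposition 3.2.** *The following rules hold for every architecture.*

- **(F1) Powers.** *If $Z\subseteq S_e$, then $Z\prec[\dim S_e;0]$. If $Z\prec[n;x]$ and $Z'\subseteq Z^t$, then $Z'\prec[\binom{n+t-1}{t};x]$.*
- **(F2) Subspaces.** *If $Z\prec[n;x]$ and always $\dim Z\le m\le n$, then $Z\prec[m;x+m(n-m)]$.*
- **(F3) Activation.** *If $P_k\prec[n;x]$, then $U_k\prec[d_k;x+d_k(n-1)]$.*
- **(F4) Plane curves.** *Let $d_0=2$, $Z\subseteq S_e$ and $Z\prec[3;x]$. If $Z'\subseteq Z^t$ with $t\ge e$, then $Z'\prec[et-e(e-3)/2;\,x]$.*
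- **(F5) Exceptional quadrics.** *Let $r=2$. If $P_k\prec[6;x]$ and $(d_k,d_{k+1})=(8,3)$, then $P_{k+1}\prec[3;x+53]$. If $P_k\prec[4;x]$ and $(d_k,d_{k+1})=(6,5)$, then $P_{k+1}\prec[5;x+22]$.*
- **(F6) Output.** *If $P_L\prec[n;x]$, then $\dim V_d\le x+d_Ln$.*

*Proof.* For (F1), use the single space $S_e$, or replace each $X\in\mathcal X$ by $X^t$. For (F2), apply Lemma 3.1 with $t=1$ and $\mathcal Y=\mathrm{Gr}(m,n)$. For (F3), let $\mathcal Y$ consist of the spans of the $r$-th powers of $d_k$ points of $\mathbb P^{n-1}$. For (F6), every output lies in $X^{\oplus d_L}$ for some $X\in\mathcal X$.

For (F4), three binary forms of degree $e$ are either linearly dependent or parametrise a plane curve of degree at most $e$. In both cases they satisfy a nonzero relation of degree $e$. Its multiples lie in the kernel of $\mathrm{Sym}^t\mathbb C^3\to X^t$. Thus
$$\dim X^t\le\binom{t+2}2-\binom{t-e+2}2=et-\frac{e(e-3)}2 .$$

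For (F5) we apply Lemma 3.1 with $t=2$ and with $\mathcal Y$ closed in a Grassmannian. Lying in some member of $\mathcal Y$ is then a closed condition. It therefore suffices to treat general combinations of general squares.

In the first case, let $\mathcal Y\subseteq\mathrm{Gr}(3,21)$ consist of the spaces $\langle A,B,C\rangle$ of symmetric $6\times6$ matrices for which
$$M=\begin{pmatrix}0&C&-B\\-C&0&A\\B&-A&0\end{pmatrix}$$
is singular. A change of basis of this space, or of $\mathbb C^6$, changes $M$ by a congruence and a scalar. So $\mathcal Y$ is well defined and $\mathrm{GL}_6$-stable. One square contributes to $M$ the Kronecker product of a skew $3\times3$ matrix and a matrix of rank one. Eight squares therefore give $\operatorname{rank}M\le16<18$.

On the other hand, $\operatorname{rank}M=12+\operatorname{rank}(BC-CB)$ when $A=I$. If $B$ is diagonal with distinct entries, then $BC-CB$ can be any skew matrix, including an invertible one. Hence $\mathcal Y$ is a proper closed subset of a Grassmannian of dimension 54.

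In the second case, six general points of $\mathbb P^3$ lie on a twisted cubic. Twisted cubics form a family of dimension 12, and the squares of the points on one of them span a space of dimension 7. Let $\mathcal Y$ be the closure of the set of 5-dimensional subspaces of these spaces. Its dimension is at most $12+5\cdot2=22$. □

Put
$$q(n,c)=nm-\binom m2,\qquad m=\min(n,c).$$
For $r=2$ and $d_L=1$, rules (F2), (F1) and (F6) give
$$P_{L-1}\prec[n;x]\quad\Longrightarrow\quad\dim V_d\le x+q(n,d_{L-1}).\tag{1}$$

## 4. Depth eight

Write $d=(2,d_1,d_2,d_3,d_4,a,b,c,1)$ and call $d_2d_3d_4$ its *head*. The ambient dimension is 129.

### 4.1. Narrow layers

**Lemma 4.1.** *If $d$ is filling, then $d\ge(2,3,3,4,4,5,4,2,1)$.*

*Proof.* By (F1) and (F3), $U_k\prec[d_k;2^{k-1}d_k]$. Also $P_8\subseteq U_k^t$ with $t=2^{7-k}$. Take $d_k=2,2,3,3,4,3,1$ for $k=1,\dots,7$ respectively. Apply (F4) when $k=3$ and (F1) otherwise, and then (F6). The resulting bounds on $\dim V_d$ are
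$$2+65,\quad4+33,\quad12+108,\quad24+45,\quad64+35,\quad96+6,\quad64+1 .$$
Each is below 129, whatever the other widths are. □

We assume the inequalities of Lemma 4.1 in the rest of this section.

### 4.2. The bounds

We have $U_2\prec[3;6]$ if $d_2=3$, $U_2\prec[4;4]$ if $d_2=4$, and $U_2\prec[5;0]$ always. Rules (F1)–(F3) then give $U_3\prec[n;w]$ as follows.

| $d_2$ | 3 | 3 | 3 | ≥4 | 4 | ≥5 | ≥4 | ≥4 |
|---|---|---|---|---|---|---|---|---|
| $d_3$ | 4 | 5 | ≥6 | 4 | 5 | 5 | 6 | ≥7 |
| $[n;w]$ | [4;14] | [5;11] | [6;6] | [4;16] | [5;19] | [5;20] | [6;18] | [9;0] |

The second and third entries use $U_3\subseteq U_2^2$, and the last two use $U_3\subseteq S_8$. The others use (F3).

The space $P_4$ lies in $U_3$, in $S_8$ and in $U_2^2$. By (F3), $U_4\prec[d_4;y]$, where
$$y=\min\{\,w+d_4(n-1),\ \ 8d_4,\ \ 6+5d_4\text{ if }d_2=3\,\}.$$
Similarly, $P_5$ lies in $U_4$, $S_{16}$, $U_2^4$ and $U_3^2$. When $d_2=3$, rule (F4) gives $P_5\prec[14;6]$. Hence $U_5\prec[a;x]$, where
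$$x=\min\{\,y+a(d_4-1),\ \ 16a,\ \ 6+13a\text{ if }d_2=3,\ \ w+9a\text{ if }d_3=4\,\}.\tag{2}$$
We make one exception. If $(d_3,d_4,a)=(4,6,5)$, we take the smaller value $x=w+22+20$, given by (F5) and (F3).

For the remaining layers put
$$T(a,b,c)=\min\Big\{\,b(a-1)+q(b,c),\ \ q\big(\tbinom{a+1}2,c\big),\ \ \tbinom{a+3}4\Big\}.$$
Then
$$\dim V_d\le x+T(a,b,c).\tag{3}$$
The first term of $T$ comes from (F3) and (1). The second comes from $P_7\subseteq U_5^2$ and (1). The third comes from $P_8\subseteq U_5^4$ and (F6).

Two further bounds do not involve $a$. From $P_6\subseteq U_4^2$ and $P_7\subseteq U_4^4$ we get
$$\dim V_d\le y+b\Big(\tbinom{d_4+1}2-1\Big)+q(b,c),\tag{4}$$
$$\dim V_d\le y+q(35,c)\qquad\text{if }d_4=4.\tag{5}$$
They settle the cases in which the fifth layer is wide.

**Lemma 4.2.** *Let $d$ be filling. Suppose that $d_4=4$ and $a\ge8$, or $d_4=5$ and $a\ge9$, or $d_4\ge6$ and $a\ge10$. Then $d$ lies above one of the members 344/794, 444/893 of $\mathcal N$, or above one of these eleven members of $\mathcal C$:*

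> 344/886, 444/885, 454/884, 345/972, 345/964, 355/963, 445/963, 455/962, 346/X52, 456/X42, 347/X42.

*Proof.* **Case $d_4=4$.** Here $y=26$ if $d_2=3$, $y=28$ if $d_2\ge4$ and $d_3=4$, and $y=32$ otherwise. For $b\le7$, (4) is at most 123. For $c=2$, (5) is at most 101. So $b\ge8$ and $c\ge3$.

If $b=8$, then (4) forces $c\ge6,5,4$ for the three values of $y$. Thus $d$ lies above 344/886, 444/885 or 454/884. If $b\ge9$ and $c\ge4$, it lies above 344/794. If $b\ge9$ and $c=3$, then (5) requires $y+102\ge129$. So $d_2\ge4$, and $d$ lies above 444/893.

**Case $d_4=5$.** Here $y\le40$, so (4) is at most 125 for $b\le5$. If $b\ge7$, then $d$ lies above 345/972. Let $b=6$, so that (4) reads $y+84+q(6,c)$. The head 345 has $y=29$, which forces $c\ge4$ and gives 345/964. A head above 455 gives 455/962. Every other head has $y=31$, which forces $c\ge3$ and gives 355/963 or 445/963.

**Case $d_4=6$.** If $b\ge5$, then $d$ lies above 346/X52. If $b=4$, then (4) forces $y\ge39$. Since $y\le36$ when $d_2=3$ or $d_3=4$, the architecture lies above 456/X42.

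**Case $d_4\ge7$.** Here $d$ lies above 347/X42. □

### 4.3. The census

The remaining cases are in Table 1. Each cell gives $x$, followed by all minimal pairs $bc$ with $b\ge4$, $c\ge2$ and
$$x+T(a,b,c)\ge129.$$
A dash means that there is no such pair. The markings are as follows.

- An unmarked pair gives a member of $\mathcal C$. There are 100 of these, and with the eleven of Lemma 4.2 they make up $\mathcal C$.
- A pair marked ° gives a member of $\mathcal N$.
- A pair in parentheses gives an architecture above an entry without parentheses in an earlier row.
- A cell is blank if Lemma 4.2 covers it, or if all its architectures lie above an entry with $bc=42$.

| head | $y$ | $a=5$ | $a=6$ | $a=7$ | $a=8$ | $a=9$ |
|---|---|---|---|---|---|---|
| 344 | 26 | 41: – | 44: 97°, X5° | 47: 87, 94° | | |
| 345 | 29 | 49: – | 53: 88, 95°, X4° | 57: 84, 93° | 61: 74, 82 | |
| 346 | 32 | 56: – | 62: 85, 94° | 67: 74, 83 | 72: 63, 72 | 77: 53, 62 |
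| 347 | 35 | 59: 96° | 68: 76, 84 | 77: 64, 72 | 83: 53, 62 | 89: 43, 52 |
| 348 | 38 | 59: (96) | 68: (76, 84) | 77: (64, 72) | 86: 52 | 95: 42 |
| 355 | 31 | 51: – | 55: 87, 94° | 59: 77, (84, 93) | 63: 73, (82) | |
| 356 | 35 | 60: 96° | 65: 84 | 70: 73 | 75: (63, 72) | 80: 52 |
| 357 | 39 | 69: 85 | 75: 74, 83 | 81: 63, (72) | 87: 52 | 93: 42 |
| 358 | 43 | 71: (85) | 84: 63 | 92: 52 | 99: 42 | |
| 359 | 47 | 71: (85) | 84: (63) | 97: 43, (52) | | |
| 366 | 36 | 61: 88, (96) | 66: 77, (84) | 71: (73) | 76: 62 | 81: (52) |
| 367 | 41 | 71: (85) | 77: 73 | 83: 62 | 89: (52) | |
| 368 | 46 | 71: (85) | 84: (63) | 95: 44, (52) | | |
| 444 | 28 | 43: – | 46: 96°, (X5) | 49: 86, (94), X3° | | |
| 445 | 31 | 51: – | 55: 87, 94° | 59: 77, (84, 93) | 63: 73, (82) | |
| 446 | 34 | 58: – | 64: 84 | 69: 73 | 74: (63, 72) | 79: (53, 62) |
| 447 | 37 | 61: 88, (96) | 70: 75, 83 | 79: 63, (72) | 85: 52 | 91: 42 |
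| 448 | 40 | 61: (88, 96) | 70: (75, 83) | 79: (63, 72) | 88: (52) | |
| 454 | 32 | 47: – | 50: 95° | 53: 85, 93° | | |
| 455 | 39 | 59: 96° | 63: 84 | 67: 74, 83 | 71: 64, 72 | |
| 456 | 43 | 68: 85 | 73: 74, 83 | 78: 63, 72 | 83: 53, 62 | 88: 43, (52) |
| 457 | 47 | 77: 75, 84 | 83: 64, 73 | 89: 53, 62 | 95: 42 | |
| 458 | 51 | 80: 74 | 93: 53, 62 | 100: 42 | | |
| 459 | 55 | 80: (74) | 96: 52 | | | |
| 465 | 40 | 60: (96) | 64: (84) | 68: (74, 83) | 72: 63, (72) | |
| 466 | 48 | 73: 77, (85) | 78: 66, 73 | 83: 62 | 88: 52 | 93: 42 |
| 467 | 53 | 80: 74 | 89: 55, 62 | 95: 44, 52 | | |
| 468 | 58 | 80: (74) | 96: 52 | | | |
| 477 | 56 | 80: (74) | 92: 53, (62) | 98: 42 | | |
| 555 | 40 | 60: (96) | 64: (84) | 68: (74, 83) | 72: 63, (72) | |
| 556 | 44 | 69: (85) | 74: (74, 83) | 79: (63, 72) | 84: (53, 62) | 89: (43, 52) |
| 557 | 48 | 78: (75, 84) | 84: 63 | 90: 52 | | |
| 558 | 52 | 80: (74) | 94: (53, 62) | | | |

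TABLE 1. The minimal solutions of $x+T\ge129$.

Each cell is a finite calculation. The second and third terms of $T$ determine the least admissible $c$, or exclude every $c$. The first term then gives the least $c$ for each $b$, and one stops when the least admissible $c$ is reached.

For example, the head 344 with $a=6$ needs $T\ge85$. Since $q(21,4)=78$, we must have $c\ge5$. The inequality $5b+q(b,c)\ge85$ fails for $b\le8$. It holds for $b=9$ exactly when $c\ge7$, and it holds for $(b,c)=(10,5)$.

*Proof of Theorem 1.1.* Let $d$ be filling. By Lemmas 4.1 and 4.2 we may assume $5\le a\le9$. Reduce the head of $d$ in three steps.

1. Lower $(d_2,d_3)$ to the smallest pair in its column of the table for $[n;w]$.
2. For the pairs 34, 44, 46, 47, replace $d_4$ by $\min(d_4,8)$. For 35, 36, 45, 55, replace it by $\min(d_4,9)$.
3. Replace 354 and 364 by 344; 365 by 355; 369 by 359; 464, 474 and 554 by 454; 475 by 465; 476 by 466; 478 by 468; and 559 by 459.

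The result is a head of Table 1 lying below the original one. By (2), the two heads give the same $x$ in every non-blank cell of its row. A value $d_4\le7$ is never changed.

If the relevant cell is blank, then Lemma 4.2 or an entry with $bc=42$ applies to $d$. Otherwise (3) shows that $(b,c)$ lies above one of the pairs in the cell. In every case $d$ lies above a member of $\mathcal C\cup\mathcal N$. This proves part 1.

Each member of $\mathcal N$ has $b\ge9$ and $c\ge3$. So part 2 follows from part 1 and (C1).

Comparison of the entries shows that no member of $\mathcal C\cup\mathcal N$ lies above another. By part 1, no filling architecture lies strictly below a member. Hence every filling member is an MFA, and part 4 follows from part 1 and (C1). All members of $\mathcal C$ have $b\le8$, so with part 2 this also gives part 3. The twenty non-unimodal members are those marked in [1, Tables 3 and 4]. □

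In particular, (3) bounds both 347/683 and 359/742 by 128. These are the two subarchitectures that block the four undecided cases in [1, Proposition 10.1].

### 4.4. The list of 111 is incomplete

We use the following case of the strong Lefschetz property for monomial complete intersections [8]. In $\mathbb C[z_1,\dots,z_4]/(z_1^4,\dots,z_4^4)$, multiplication by $(z_1+\dots+z_4)^4$ is a bijection from degree 4 to degree 8.

*Proof of Theorem 1.2.* Consider the map $(g_1,\dots,g_5)\mapsto\sum g_i^2$ on quartics in four variables. The image of its differential is the degree-8 part of the ideal $(g_1,\dots,g_5)$. At $(z_1^4,\dots,z_4^4,(\sum z_i)^4)$ this is the space of all octics, by the property just quoted. So sums of five squares are dense among octics in four variables.

By (C1), 344/787 is filling. A general binary form of degree 128 can therefore be written as $G(u_1,\dots,u_4)$. Here $G$ is an octic, and the $u_i$ are the fourth-layer activations of a network beginning $(2,3,3,4,4)$.

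Continue that network with widths $10,35,5,1$. Ten suitable squares of linear forms span the quadrics in the $u_i$. Thirty-five suitable squares of quadrics span the quartics. The last two layers then produce any sum of five squares of quartics. By density, $G(u_1,\dots,u_4)$ lies in the new neurovariety, which is therefore filling.

The only members of $\mathcal C$ whose head is at most 344 are 344/787 and 344/886. Both have $c>5$. So any MFA below the new architecture lies outside $\mathcal C$. □

## 5. Two outputs

**Lemma 5.1.** *For $r=2$, the architecture $d=(2,d_1,\dots,d_{L-1},2)$ is filling if and only if $d^+=(2,d_1,\dots,d_{L-1},2,1)$ is filling.*

*Proof.* The set of output pairs $(f,g)$ of $d$ is stable under linear maps of $\mathbb C^2$. Every form $\alpha f^2+\beta g^2$ is a product of two linear combinations of $f$ and $g$, and $4fg=(f+g)^2-(f-g)^2$. So the outputs of $d^+$ are exactly the products $fg$ of output pairs of $d$.

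A nonzero binary form has finitely many factorisations into two forms of equal degree, up to $(f,g)\mapsto(\lambda f,\lambda^{-1}g)$. Hence $\dim V_{d^+}=\dim V_d-1$. The ambient dimensions also differ by one. □

*Proof of Theorem 1.3.* By Lemma 5.1 and Theorem 1.1(2), an architecture $d$ of depth 7 is filling exactly when $d^+$ lies above a member of $\mathcal C$. That member must have $c=2$. There are 33 such members in Table 1 and five in Lemma 4.2. They are pairwise incomparable, and each is unimodal.

For part 2, (C2) leaves only $s=(2,3,3,4,10,17,11,12,4,2)$. Here $U_2\prec[3;6]$ and $P_6\subseteq U_2^8$, so (F4) gives $P_6\prec[30;6]$. Three applications of (F3) give
$$U_6\prec[11;325],\qquad U_7\prec[12;445],\qquad U_8\prec[4;489].$$
By (F6), $\dim V_s\le497$, while the ambient dimension is 514. □

## 6. Exact neurovariety dimensions

We first recall the bound $R$, written $U_2^{(2)}$ in [1]. For a segment $(e_0,\dots,e_l)$ of an architecture, let $N$ be the dimension of the space of forms of degree $2^{l-1}$ in $e_0$ variables. The *cost* of the segment is the least of the following numbers:

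- $e_lN$;
- $\sum_{i=1}^l e_ie_{i-1}-\sum_{i=1}^{l-1}e_i$;
- $e_{l-1}(N-e_{l-1}+e_l)$, if $e_{l-1}\le N$;
- $q(e_0,e_1)$, if $l=2$ and $e_2=1$.

Cut $s$ at no more than three hidden layers, add the costs of the resulting segments, and subtract the widths at the cuts. Then $R(s)$ is the minimum over all choices of cuts.

*Proof of Theorem 1.4.* At depth at most 7, only the twelve architectures of Table 2 need treatment. The second column names a space containing $P_{L-1}$. The cover in the third column follows from $U_3\prec[3;12]$ when $d_3=3$, and otherwise from the formulas of Section 4.2, which do not depend on the depth. The last column is the bound (1). It equals the certified rank in (C3).

| $s$ | space | cover of $P_{L-1}$ | $\dim V_s$ |
|---|---|---|---|
| (2,3,3,3,4,2,1) | $U_3^2$ | [6;12] | 23 |
| (2,3,3,3,5,6,3,1) | $U_3^4$ | [15;12] | 54 |
| (2,3,3,3,6,5,2,1) | $U_3^4$ | [15;12] | 41 |
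| (2,3,3,4,4,6,3,1) | $U_4^2$ | [10;26] | 53 |
| (2,3,3,4,5,6,2,1) | $U_4^2$ | [15;29] | 58 |
| (2,3,3,5,4,6,4,1) | $U_4^2$ | [10;26] | 60 |
| (2,3,3,5,6,3,4,1) | $U_5$ | [3;45] | 51 |
| (2,3,3,5,7,3,2,1) | $U_5$ | [3;45] | 50 |
| (2,3,3,6,6,3,3,1) | $U_5$ | [3;45] | 51 |
| (2,3,4,4,4,6,4,1) | $U_4^2$ | [10;28] | 62 |
| (2,3,4,5,4,5,2,1) | $U_4^2$ | [10;32] | 51 |
| (2,3,4,5,4,6,3,1) | $U_4^2$ | [10;32] | 59 |

TABLE 2. The twelve remaining dimensions at depth at most 7.

At depth 8 the source prints the distribution of the gaps, and this suffices. By (C3), the sum over all 605 architectures is
$$\sum_s\big(R(s)-\rho(s)\big)=197.\tag{6}$$
Table 3 lists 72 of them, each followed by an upper bound $\beta(s)$ for $\dim V_s$. The bound is given by the first of the following cases that applies.

1. If $abc=683$, then (F5) and (1) give $\beta=x+59$. For the head 437 we take $x=42$, obtained from $U_3\prec[3;12]$, $P_5\prec[6;12]$ and (F3).
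2. If $d_3=3$, then (F4) gives $P_8\prec[108;12]$ and $P_7\prec[44;12]$. Thus $\beta=120$, or $\beta=12+q(44,2)=99$ when $c=2$.
3. If $b=3$, then the listed entry has $d_2=3$. So $P_6\prec[30;6]$ and $U_6\prec[3;93]$, and $\beta=93+q(3,c)$.
4. If $d_4=4$, then $\beta$ is the bound (5).
5. Otherwise $\beta$ is the bound (3), whose proof also applies to $a=4$.

| $R-\beta$ | number | $s$, with $\beta(s)$ in parentheses |
|---|---|---|
| 1 | 24 | 344/882 (95), 344/972 (95), 345/782 (112), 346/585 (118), 346/782 (122), 347/672 (109), 358/652 (118), 358/653 (121), 358/662 (125), 359/742 (128), 446/585 (120), 446/588 (126), 447/682 (111), 454/872 (101), 455/782 (122), 456/672 (114), 456/682 (114), 457/484 (98), 457/672 (124), 458/474 (98), 458/562 (109), 466/672 (119), 467/474 (98), 467/562 (109) |
| 2 | 8 | 346/683 (121), 347/683 (127), 356/683 (124), 434/786 (120), 434/885 (120), 437/683 (101), 446/683 (123), 455/683 (122) |
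| 3 | 20 | 335/882 (99), 335/972 (99), 336/872 (99), 336/962 (99), 337/772 (99), 337/862 (99), 347/933 (99), 347/X32 (98), 348/932 (98), 357/932 (98), 358/832 (98), 359/733 (99), 368/734 (99), 447/583 (103), 456/583 (110), 457/573 (119), 457/583 (119), 458/573 (122), 466/573 (115), 467/573 (122) |
| 4 | 11 | 334/787 (120), 347/584 (113), 356/584 (114), 357/485 (93), 357/584 (123), 367/573 (113), 368/644 (114), 368/652 (118), 447/584 (115), 455/584 (113), 456/584 (122) |
| 5 | 4 | 334/886 (120), 358/563 (110), 358/574 (121), 446/584 (112) |
| 6 | 3 | 357/682 (116), 359/643 (113), 359/652 (118) |
| 7 | 1 | 367/672 (118) |
| 8 | 1 | 357/583 (111) |

TABLE 3. The 72 remaining dimensions at depth 8.

The first column is obtained by evaluating $R$ from its definition. The 72 differences $R-\beta$ sum to 197. On these architectures $R-\rho\ge R-\beta$, because $\rho\le\dim V_s\le\beta$. On all the others $R-\rho\ge0$. By (6), every one of these inequalities is an equality. Hence $\rho=\dim V_s=\beta$ on Table 3, and $\rho=\dim V_s=R$ on the other 533. □

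## 7. Verification

The only computer-assisted inputs are (C1)–(C3), which we cite from [1] and have not rerun. Proposition 3.2 and Theorem 1.1(1) do not depend on them. The tables here are integer arithmetic from the displayed formulas and have not been formalised in a proof assistant.

Two comparisons check that arithmetic. First, the minimal solutions with $b\le8$ in Section 4 are derived from upper bounds alone, and they coincide with the 111 architectures found by Jacobian computations. Second, the proof of Theorem 1.4 needs only the total 197, yet Table 3 reproduces all eight multiplicities in (C3).
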